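\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\YY}{\mathcal Y}
\newcommand{\NN}{\mathcal N}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\co}{\mathrm c}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\sr}{\mathbf{sr}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

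\begin{document}
\title{Restricted Isometry Property under Linear Mixing:\\
Stable Rank Counts the Measurements for Every Row Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a fixed matrix and let $R$ be a random matrix with i.i.d.\ centered isotropic rows. We prove that $XR$ has a small expected restricted isometry constant as soon as the stable rank of $X$ exceeds the number of rows that $R$ needs on its own, up to a factor depending only on the distortion. Nothing else is assumed about the distribution of the rows, and no logarithm is lost. Results of this kind were known for distributions with good concentration. The proof rests on a uniform Hanson-Wright inequality in which the subgaussian constant is replaced by an expected empirical second moment. We also obtain an optimal Chevet-type inequality for arbitrary i.i.d.\ centered rows. In particular, in mean square, the spectral norm of $XR$ is at most a constant times $\|X\|$ times the spectral norm of $\lceil\sr(X)\rceil$ rows of $R$.
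\end{abstract}

\section{Introduction}\label{sec:intro}
Compressed sensing recovers a vector in $\R^d$ with at most $k$ nonzero coordinates from far fewer than $d$ linear measurements. The standard sufficient condition is the Restricted Isometry Property (RIP) of Cand\`es and Tao~\cite{CT}: after normalization, the measurement matrix should distort the length of every such vector by a factor of at most $1\pm\epsilon$. Many of the known RIP matrices have i.i.d.\ rows. The number of rows needed has been studied one distribution at a time, for example for subgaussian rows~\cite{BDDW} and for bounded orthonormal systems~\cite{RV08,HR,BDJR}.

Kasiviswanathan and Rudelson~\cite{KR} asked what happens when random measurements are mixed by a fixed linear map. They studied $XR$, where $X$ is a deterministic $n\times p$ matrix and $R$ is a random $p\times d$ matrix, and proposed the stable rank $\sr(X)=\|X\|_F^2/\|X\|^2$ as the substitute for the number of measurements. They confirmed this for several models to which a Hanson-Wright inequality applies. For the matrix $R^{(\ell)}$ of $\ell$-way entrywise products of the columns of $R$, they needed a stable rank of order $k^2$ or $k^3$, although $R^{(\ell)}$ alone needs a nearly linear number of rows. As they explained, the RIP of $R$ concerns only the lengths of the vectors $R\bu$, whereas $X$ also sees their directions. They left open whether the larger bound reflects a real cost of mixing.

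Behind this lies a general question. Is there any distribution of rows for which a matrix of stable rank $s$ is essentially worse than keeping $s$ rows? We show that there is none.

\smallskip
\noindent\textbf{Our Contributions.} Let $R_m$ have $m$ i.i.d.\ centered rows with finite second moment, and let $R=R_p$. All constants below are absolute.
\begin{itemize}
\item \emph{Restricted isometry.} Suppose that the rows are isotropic. Let $\delta(X)$ and $\delta_m$ be the expected restricted isometry constants of order $k$ of $XR$ and $R_m$, and let $s=\lfloor\sr(X)\rfloor$. Then
\[
\delta(X)\le\delta_s+C(1+\delta_h)\sqrt{h/s}\qquad\text{whenever } k\log(ed/k)\le h\le s
\]
(Theorem~\ref{thm:rip}). Thus every bound on the expected restricted isometry constant for i.i.d.\ centered isotropic rows carries over to $XR$, with the stable rank in place of the number of rows (Corollary~\ref{cor:rip}).
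\item \emph{A Hanson-Wright inequality with no tail assumption.} For a finite set $T$, an integer $h\ge\max\{1,\log|T|\}$ and a matrix $A$ with zero diagonal,
\[
\E\max_{\bu,\bv\in T}|\langle R\bu,AR\bv\rangle|\le CK^2\big(\sqrt h\,\|A\|_F+h\|A\|\big),\qquad K^2=\frac1h\E\max_{\bu\in T}\|R_h\bu\|^2
\]
(Theorem~\ref{thm:hw}). The classical inequality~\cite{RV13} and a union bound give this estimate with the subgaussian constant in place of $K$.
\item \emph{Arbitrary sets.} For every bounded $T\subset\R^d$, we determine up to a constant the largest value of $\E\sup_{\bu\in T}\|XR\bu\|^2$ over all $X$ with $\|X\|=1$ and $\sr(X)\le s$. It suffices to test a coordinate projection of rank $s$ and matrices with a single row (Theorem~\ref{thm:chevet}). For Gaussian rows this follows from Chevet's inequality~\cite{Chevet}.
\end{itemize}

The closest earlier results, besides~\cite{KR}, all restrict the distribution. Uniform Hanson-Wright inequalities~\cite{KMR,Adamczak,KZ} concern a family of matrices and one well-concentrated random vector. Sparse versions~\cite{Zhou,DHWZ} concern one form in sparse subgaussian or bounded variables. Vershynin~\cite{Vershynin} bounded $\|XR\|$ without a logarithm when the \emph{entries} of $R$ are independent and have $4+\varepsilon$ moments. A Chevet-type inequality for unconditional log-concave matrices appears in~\cite{ALLPT}. We allow any dependence within a row, but we do require identically distributed rows, which several of these works do not.

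Concentration for a fixed vector followed by a union bound cannot prove our results. Even when $R_s$ is a good RIP matrix, the deviation probability for a fixed vector need not be exponentially small. Following Kahn and Szemer\'edi~\cite{FKS}, we treat small and large terms separately. The large terms make up a quadratic form on sparse vectors. Such forms are familiar from covariance estimation~\cite{Bourgain,ALPT,Tikhomirov}, where they are bounded using moment assumptions. Here we know only the expected supremum of one positive process. Park and Pham~\cite{PP} (see also~\cite{BMM}) showed that such an expectation strongly constrains the large values of the process. Their work suggested our approach, although we do not use their theorem. We use the expectation as a potential in an exponential moment bound. We combine this with a deterministic weighting of index sets by minors of the matrix, which is based on volume sampling~\cite{DRVW,DKM}.

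\smallskip
\noindent\textbf{Applications.}
\begin{enumerate}
\item[\textbf{(1)}] \textbf{Structured Measurements.} For centered isotropic rows with bounded entries, $XR$ satisfies the RIP once $\sr(X)$ is of order $k\log^2(ek)\log(ed)$, whatever $n$ and $p$ are (Corollary~\ref{cor:bos}). This covers $R^{(\ell)}$ with i.i.d.\ bounded entries for every fixed $\ell$, the model of word embeddings in~\cite{AKSV,KR}. The superlinear powers of $k$ in~\cite{KR} are therefore unnecessary in that model.
\item[\textbf{(2)}] \textbf{Spectral Norms.} For all i.i.d.\ centered rows, $\E\|XR\|^2\le C\|X\|^2\E\|R_{\lceil\sr(X)\rceil}\|^2$ (Corollary~\ref{cor:norm}). None of the dimensions $n,p,d$ enters the comparison.
\item[\textbf{(3)}] \textbf{Covariance Estimation from Mixed Samples.} When $k=d$, $\delta_m$ is the expected spectral error of the sample covariance matrix of $m$ independent samples. Theorem~\ref{thm:rip} transfers any bound on this error to the estimator $(XR)^\top XR/\|X\|_F^2$, which sees only linear combinations of the samples.
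\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For $I,J\subset[p]=\{1,\dots,p\}$, $P_I$ is the coordinate projection onto $I$, and $B_{I,J}$ is the submatrix of $B$ with rows $I$ and columns $J$. The standard basis vectors are $\be_i$, and $\Sigma_k$ is the set of unit vectors in $\R^d$ with at most $k$ nonzero coordinates. Empty products and determinants equal $1$. The letters $C,c$ denote positive absolute constants that may vary between occurrences.

Throughout, $\br,\br_1,\br_2,\dots$ are i.i.d.\ vectors in $\R^d$ with $\E\br=0$ and $\E\|\br\|^2<\infty$. The matrix $R_m$ has rows $\br_1,\dots,\br_m$, and $R=R_p$. For a class $\FF$ of real functions on $\R^d$, we write
\[
f_i=f(\br_i),\qquad \bff=(f_1,\dots,f_p),\qquad \Lambda(m)=\Lambda_\FF(m)=\E\sup_{f\in\FF}\sum_{i\le m}f_i^2 .
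\]
We identify $T\subset\R^d$ with a class of linear functionals, so that $\Lambda_T(m)=\E\sup_{\bu\in T}\|R_m\bu\|^2$. The function $\Lambda$ is nondecreasing and subadditive, and $\E f_1^2\le\Lambda(m)/m$.

\smallskip
\noindent\textbf{Restricted Isometry.} We normalize as in~\cite{KR}.
\begin{definition}
Let $\br$ be isotropic, meaning that $\E\br\br^\top$ is the identity, and fix $k\in[d]$. For a nonzero $n\times p$ matrix $X$, put
\[
\Delta(X)=\sup_{\bu\in\Sigma_k}\left|\frac{\|XR\bu\|^2}{\|X\|_F^2}-1\right|,\qquad \delta(X)=\E\Delta(X),\qquad \delta_m=\delta(\mathbb I_m).
\]
\end{definition}
If $\Delta(X)\le\epsilon$, then $XR$ satisfies the $(k,\epsilon)$-RIP in the sense of~\cite{KR}.

Let $m$ be an integer. A vector $\rho\in[0,1]^p$ with $\sum\rho_i\le m$ is a convex combination of indicators of sets of size at most $m$. The sets have size exactly $m$ if $\sum\rho_i=m$. By convexity,
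\begin{align}
\E\sup_{f\in\FF}\sum_i\rho_if_i^2&\le\Lambda(m)&&\text{if }\textstyle\sum\rho_i\le m,\label{eq:avg}\\
\E\sup_{\bu\in\Sigma_k}\Big|\sum_i\rho_i(\langle\br_i,\bu\rangle^2-1)\Big|&\le m\delta_m&&\text{if }\textstyle\sum\rho_i=m.\label{eq:avg2}
\end{align}
Constant weights in~\eqref{eq:avg2} show that $\delta_m$ is nonincreasing. By Jensen's inequality, $m\delta_m$ is nondecreasing.

\smallskip
\noindent\textbf{Talagrand's Inequality.} We use symmetrization and the contraction principle~\cite[Lemma~6.3 and Theorem~4.12]{LT}. We also use the following combination of~\cite[Theorem~1.4]{Talagrand} and~\cite[Lemma~6.6]{LT}.
\begin{theorem}\label{thm:tal}
Let $\zeta_1,\dots,\zeta_p$ be independent centered processes with a countable index set, bounded in absolute value by $b$. Let $Z=\sup_\tau|\sum_i\zeta_i(\tau)|$ and $V\ge\sup_\tau\sum_i\E\zeta_i(\tau)^2+b\E Z$. Then for $t>0$,
\[
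\Pr[Z\ge\E Z+t]\le C\exp\Big(-\frac{t}{Cb}\log\Big(1+\frac{tb}{V}\Big)\Big).
\]
\end{theorem}

\section{Restricted Isometry of $XR$ with Arbitrary I.I.D.\ Rows}\label{sec:rip}
We first deduce the main theorem from Theorem~\ref{thm:hw}, which is proved in Sections~\ref{sec:hw} and~\ref{sec:sparse}.

\begin{theorem}\label{thm:rip}
Let $\br$ be centered and isotropic, let $X$ be a nonzero $n\times p$ matrix, and let $s=\lfloor\sr(X)\rfloor$. For every integer $h$ with $k\log(ed/k)\le h\le s$,
\[
\delta(X)\le\delta_s+C(1+\delta_h)\sqrt{h/s}.
\]
\end{theorem}
\begin{proof}
Assume that $\|X\|=1$, and put $\sigma=\|X\|_F^2=\sr(X)$. Write $X^\top X=\diag(a_1,\dots,a_p)+A$, where $A$ has zero diagonal. Then $a_i\in[0,1]$, $\sum a_i=\sigma$, $\|A\|\le1$ and $\|A\|_F^2\le\sigma$. We have
\[
\frac{\|XR\bu\|^2}{\sigma}-1=\frac1\sigma\sum_ia_i(\langle\br_i,\bu\rangle^2-1)+\frac1\sigma\langle R\bu,AR\bu\rangle .
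\]
By~\eqref{eq:avg2} with $\rho_i=a_is/\sigma$, the first term contributes at most $\delta_s$.

Let $\NN$ be a union of $1/2$-nets of the unit spheres of the $k$-dimensional coordinate subspaces, with $|\NN|\le\binom dk5^k\le e^{3h}$. The set $\Sigma_k$ lies in twice the convex hull of $\NN$, and $\Lambda_\NN(3h)\le3h(1+\delta_h)$. Theorem~\ref{thm:hw}, applied with $3h$, gives
\[
\E\sup_{\bu\in\Sigma_k}|\langle R\bu,AR\bu\rangle|\le4\E\max_{\bu,\bv\in\NN}|\langle R\bu,AR\bv\rangle|\le C(1+\delta_h)(\sqrt{h\sigma}+h).
\]
Divide by $\sigma$ and use $h\le s\le\sigma$.
\end{proof}

Let $m(\epsilon)=\min\{m:\delta_m\le\epsilon\}$ be the number of unmixed rows needed for expected distortion $\epsilon$.

\begin{corollary}\label{cor:rip}
Let $\br$, $X$ and $s$ be as in Theorem~\ref{thm:rip}.
\begin{enumerate}
\item[(a)] If $k\ge2$, $0<\epsilon\le1/2$ and $\sr(X)\ge\max\{m(\epsilon),\,C\epsilon^{-2}m(1/2)\}$, then $\delta(X)\le2\epsilon$.
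\item[(b)] If $\eta=\delta_s+k\log(ed/k)/s\le1$, then $\delta(X)\le C\sqrt\eta$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) A matrix whose restricted isometry constant of order $k\ge2$ is at most $1/2$ has at least $ck\log(ed/k)$ rows~\cite[Corollary~10.8]{FR}. Hence $m(1/2)\ge ck\log(ed/k)$. Apply the theorem with $h=\lceil1/c\rceil m(1/2)$, for which $\delta_h\le1/2$.

(b) Take $h=\lceil\eta s\rceil\le2\eta s$. Then $\delta_h\le s\delta_s/h\le1$.
\end{proof}

\begin{remark}\label{rem:sharp}
Identity matrices show that the conclusion of (a) requires a stable rank of at least $m(2\epsilon)$, for every distribution. The square root of $\delta_s$ in (b) cannot be improved in general. Appendix~\ref{app:rip} gives examples with $k=1$ and arbitrarily small $\epsilon$ in which $\delta_s\le C\epsilon$ and $\log(ed)\le\epsilon^2s$, but $\delta(X)\ge c\sqrt\epsilon$.
\end{remark}

\subsection{Application to Bounded Rows and Hadamard-products}
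\begin{corollary}\label{cor:bos}
Let $\br$ be centered and isotropic with $\|\br\|_\infty\le\tau$, and let $\epsilon,\gamma\in(0,1)$. If
\[
\sr(X)\ge C\tau^2\epsilon^{-2}k\log^2(e\tau^2k/\epsilon)\log(ed/\gamma),
\]
then $\Delta(X)\le\epsilon$ with probability at least $1-\gamma$.
\end{corollary}
\begin{proof}
Let $\eta\in(0,1)$ and $m\ge C\tau^2\eta^{-2}k\log^2(e\tau^2k/\eta)\log(ed)$. By~\cite[Theorem~1.1]{BDJR}, $\Delta(\mathbb I_m)\le\eta$ with probability at least $1-2\exp(-c\eta^2m/(k\tau^2))$. Since $\Delta(\mathbb I_m)\le k\tau^2$ always, we get $\delta_m\le2\eta$. Use this with $\eta=1/2$ to choose $h$, and with $\eta=\epsilon/8$ to bound $\delta_s$. Theorem~\ref{thm:rip} then gives $\delta(X)\le\epsilon/2$.

The same argument applies to the concatenation of $N=\lceil1/\gamma\rceil$ independent copies of $\br$, which is a vector in $\R^{Nd}$. So the maximum of $N$ independent copies of $\Delta(X)$ has mean at most $\epsilon/2$. By Markov's inequality, $\Pr[\Delta(X)\le\epsilon]^N\ge1/2$, and the claim follows.
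\end{proof}

Suppose that $R$ has i.i.d.\ centered entries of variance one, bounded by $\tau$. The columns of $R^{(\ell)}$ are the entrywise products of $\ell$ distinct columns of $R$. Its rows are i.i.d., centered, isotropic and bounded by $\tau^\ell$. Corollary~\ref{cor:bos} therefore applies to $XR^{(\ell)}$, with $\tau^\ell$ and $\binom d\ell$ in place of $\tau$ and $d$.

\section{Hanson-Wright Inequality without Tail Assumptions}\label{sec:hw}
From now on $\br$ need not be isotropic.

\begin{theorem}\label{thm:hw}
Let $T\subset\R^d$ be finite, let $h\ge\max\{1,\log|T|\}$ be an integer, and let $A$ be a $p\times p$ matrix with zero diagonal. Then
\[
\E\max_{\bu,\bv\in T}|\langle R\bu,AR\bv\rangle|\le C\,\frac{\Lambda_T(h)}h\big(\sqrt h\,\|A\|_F+h\|A\|\big).
\]
\end{theorem}

\begin{theorem}\label{thm:chevet}
Let $T\subset\R^d$ be bounded, let $X$ be a nonzero $n\times p$ matrix, and let $s=\lceil\sr(X)\rceil$. Then
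\[
\E\sup_{\bu\in T}\|XR\bu\|^2\le C\|X\|^2\big(\Lambda_T(s)+w(T)^2\big),\qquad w(T)=\sup_{\bx\in S^{p-1}}\E\sup_{\bu\in T}|\langle\bx,R\bu\rangle| .
\]
\end{theorem}

Theorem~\ref{thm:chevet} is optimal for every distribution and every $T$, over matrices with $\|X\|=1$ and $\sr(X)\le s$. Indeed, $X=P_{[s]}$ gives $\Lambda_T(s)$, and the best single row $X=\bx^\top$ gives at least $w(T)^2$. For $T=S^{d-1}$ we have $w(T)^2\le\E\|\br\|^2\le\Lambda_T(s)$, which yields the following.

\begin{corollary}\label{cor:norm}
For i.i.d.\ centered rows, $\E\|XR\|^2\le C\|X\|^2\E\|R_{\lceil\sr(X)\rceil}\|^2$.
\end{corollary}

Both theorems rest on the same estimate for the large terms. Call a matrix $M$ \emph{$h$-bounded} if $\|M\|\le1$ and $\|M\|_F^2\le h$. Define the random sets
\[
\YY_f=\{\by\in\R^p:\ |\supp(\by)|\le h,\ |y_i|\le|f_i|\text{ for all }i\},\qquad \YY=\bigcup_{f\in\FF}\YY_f .
\]

\begin{proposition}\label{prop:sparse}
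Let $\FF$ be a finite class of square-integrable functions, not necessarily centered, and let $h\ge1$ be an integer. Let $A$ and $M$ be $h$-bounded matrices with $p$ columns, where $A$ is symmetric with zero diagonal. Then
\[
\E\sup_{\by\in\YY}\by^\top A\by\le C\Lambda(h)\qquad\text{and}\qquad \E\sup_{\by\in\YY}\|M\by\|^2\le C\Lambda(h).
\]
\end{proposition}

The size of $\FF$ plays no role here. We prove the proposition in Section~\ref{sec:sparse}. The small terms are handled by the next lemma, which is deduced from Theorem~\ref{thm:tal} in Appendix~\ref{app:hw}.

\begin{lemma}\label{lem:small}
Let $h\ge1$ be an integer, and let $\gamma$ range over at most $e^{2h}$ values. For each $\gamma$, let $\zeta^\gamma_1,\dots,\zeta^\gamma_p$ be independent symmetric processes with a countable index set. Put
\[
Z_\gamma=\sup_\tau\Big|\sum_i\zeta_i^\gamma(\tau)\Big|,\qquad Y=\max_\gamma\sup_\tau\max_{|S|\le h}\sum_{i\in S}|\zeta_i^\gamma(\tau)| .
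\]
Suppose that $\E Z_\gamma\le m$ and $h\sum_i\E\zeta_i^\gamma(\tau)^2\le m^2$ for all $\gamma,\tau$. Then $\E\max_\gamma Z_\gamma^a\le C(m^a+\E Y^a)$ for $a=1,2$.
\end{lemma}

No independence between different $\gamma$ is required. Below, index sets may always be replaced by countable dense subsets.

\begin{proof}[Proof of Theorem~\ref{thm:hw}]
Let $\FF=T$. By scaling, assume that $\Lambda(h)=1$ and that $A$ is $h$-bounded. Then $\E f_i^2\le1/h$, and we must show that $\E\max_{f,g}|\bff^\top A\bg|\le C$.

For a uniformly random $I\subset[p]$ we have $A=4\E_IP_IAP_{I^\co}$. So we may assume that $A=P_IAP_{I^\co}$ for a fixed $I$. Symmetrizing the rows in $I$, and then the others, we may also assume that $\br$ is symmetric. This costs a factor $4$ and does not change $\Lambda$.

For $\by\in\YY_f$ and $\by'\in\YY_g$, the vector $\bx=P_I\by+P_{I^\co}\by'$ has at most $2h$ nonzero coordinates and satisfies $x_i^2\le f_i^2+g_i^2$. Moreover, $\by^\top A\by'=\bx^\top\frac{A+A^\top}2\bx$. Proposition~\ref{prop:sparse}, for the class $\{\sqrt{f^2+g^2}\}$ and with $2h$ in place of $h$, gives
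\begin{equation}\label{eq:bil}
\E\sup_{\by,\by'\in\YY}\by^\top A\by'\le C.
\end{equation}
We now apply Lemma~\ref{lem:small} three times, with $a=1$.

First, take $\gamma=g$ and $\zeta_i(\bx)=(A^\top\bx)_ig_i$ for $\|\bx\|\le1$. Then $Z_g=\|A\bg\|$, we may take $m=1$, and $Y\le\sup_\YY\|A\by\|$. By Proposition~\ref{prop:sparse}, $\E\max_g\|A\bg\|\le C$.

Second, condition on the rows outside $I$. Take $\gamma=(f,g)$ and $\zeta_i=f_i(A\bg)_i$, with a one-point index set and $m=\max_g\|A\bg\|$. After averaging over the conditioned rows,
\[
\E\max_{f,g}|\bff^\top A\bg|\le C+C\E\max_{f,g}\sup_{\by\in\YY_f}\by^\top A\bg .
\]

Third, condition on the rows in $I$. Take $\gamma=(f,g)$ and $\zeta_i(\by)=(A^\top\by)_ig_i$ for $\by\in P_I\YY_f$. By Cauchy--Schwarz, the conditional mean of $Z_\gamma$ is at most
\[
\Big(h\sum_{i\in I}f_i^2\,\E(A\bg)_i^2\Big)^{1/2}\le\Big(\sum_i\|A^\top\be_i\|^2f_i^2\Big)^{1/2}.
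\]
So we may take $m^2=\max_f\sum_i\|A^\top\be_i\|^2f_i^2+\sup_\YY\|A^\top\by\|^2$, which depends only on the rows in $I$. By~\eqref{eq:avg} and Proposition~\ref{prop:sparse}, $\E m\le C$. By~\eqref{eq:bil}, $\E Y\le C$. This bounds the expectation left over from the second step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chevet}]
By monotone convergence we may take $\FF=T$ finite. We may also assume that $\|X\|=1$ and that $\br$ is symmetric, since symmetrization preserves $\Lambda$ and does not increase $w=w(T)$.

Let $M$ have $h$ rows and $\|M\|\le1$, so that $M$ is $h$-bounded. Let $\gamma$ range over a $1/2$-net of $S^{h-1}$ of size at most $5^h$, and put $\zeta_i^\gamma(f)=(M^\top\gamma)_if_i$. Lemma~\ref{lem:small} applies with $m=w+\sqrt{\Lambda(h)}$ and $Y\le\sup_\YY\|M\by\|$. Together with Proposition~\ref{prop:sparse}, it gives
\[
\E\max_f\|M\bff\|^2\le C(w^2+\Lambda(h)).
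\]
Let $h_a$ be the number of singular values of $X$ in $(2^{-a-1},2^{-a}]$. Then $\sum_{a\ge0}4^{-a}h_a\le4s$. The singular value decomposition gives $\|X\bff\|^2=\sum_a4^{-a}\|M_a\bff\|^2$, where $M_a$ has $h_a$ rows and $\|M_a\|\le1$. Sum the bounds for the $M_a$, using $\Lambda(h_a)\le(1+h_a/s)\Lambda(s)$.
\end{proof}

\section{Quadratic Forms on Sparse Vectors}\label{sec:sparse}
This section proves Proposition~\ref{prop:sparse}. We show that a large value of the form produces index sets, called cores, at various scales. Each core contains a subset of large weight. An exponential moment bound then shows that, with high probability, no single function accounts for all these subsets. Three auxiliary lemmas are proved in Appendix~\ref{app:sparse}.

Assume that $\Lambda(h)=1$. Let $H$ be the supremum of $\E\sup_\YY\by^\top A\by$ over symmetric $h$-bounded $p\times p$ matrices $A$ with zero diagonal. Then $H\le\Lambda(p)<\infty$. If $M$ is $h$-bounded, then so is the off-diagonal part of $M^\top M$, and~\eqref{eq:avg} applies to the diagonal. Hence
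\begin{equation}\label{eq:self}
\E\sup_{\by\in\YY}\|M\by\|^2\le1+H .
\end{equation}
It therefore suffices to show that $H\le C$.

Fix a symmetric $A$ with zero diagonal such that $3A$ is $h$-bounded. Write
\[
A(\mathbb I-A)^{-1}=A+A^2(\mathbb I-A)^{-1}=B+\diag(\rho),
\]
where $B$ has zero diagonal. The left side has spectral norm at most $1/2$ and Frobenius norm at most $\sqrt h/2$, so $B$ is $h$-bounded. Also $0\le\rho_i\le\frac32\|A\be_i\|^2$, so $\rho\in[0,1]^p$ and $\sum\rho_i\le h$. Put
\[
Q=\sup_{\by\in\YY}\|B\by\|,\qquad D=\diag\big(\max_f|f_1|,\dots,\max_f|f_p|\big).
\]

\begin{lemma}\label{lem:env}
$\E\|DBD\|\le C$.
\end{lemma}

\noindent\textbf{Decomposition into Cores.}
\begin{definition}
Let $z>0$. A set $U\subset[p]$ with $|U|\le h$ is a \emph{$z$-core for $f$} if $f_i^2\ge z$ for all $i\in U$, and some $\by\in\YY_f$ supported in $U$ satisfies $|f_i(B\by)_i|\ge z/4$ for at least half of the indices $i\in U$.
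\end{definition}
The empty set is a core, and a $z$-core is also a $z'$-core for $z'\le z$. For a nonempty $z$-core, write $\by=D\bx$ with $\|\bx\|^2\le|U|$. Then $\|DBD\bx\|^2\ge|U|z^2/32$, and so
\begin{equation}\label{eq:top}
z\le6\|DBD\|.
\end{equation}

\begin{lemma}\label{lem:cores}
For every $z_0>0$ and $f\in\FF$, there are $z$-cores $U_z$ for $f$, indexed by $z\in\{z_0,2z_0,4z_0,\dots\}$, such that
\[
\sup_{\by\in\YY_f}\by^\top A\by\le z_0h+16\sum_i\rho_if_i^2+\sum_zz|U_z| .
\]
\end{lemma}
\begin{proof}
For $z\ge0$, let
\[
\Phi(z)=\max\Big\{\bx^\top A\bx-\sum_{i\notin U}x_i^2-z|U|:\ |U|\le h,\ \bx\in\R^p,\ |x_i|\le|f_i|\text{ for }i\in U\Big\}.
\]
The maximum exists because $\|A\|<1$. Let $U_z$ be the set in a maximizing pair. Then $\Phi(z)-\Phi(2z)\le z|U_z|$, and $\Phi(z)=0$ for large $z$. Therefore
\[
\sup_{\by\in\YY_f}\by^\top A\by\le\Phi(0)\le z_0h+\Phi(z_0)\le z_0h+\sum_zz|U_z| .
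\]
Fix $z>0$ and its maximizing pair $(U,\bx)$, and put $\bv=A\bx$. Since $A_{ii}=0$, optimality in $x_i$ gives $x_i=v_i$ for $i\notin U$. For $i\in U$, we may remove $i$ from $U$ and replace $x_i$ by $v_i$. This cannot increase the objective, so $2x_iv_i-z\ge v_i^2$. Consequently,
\[
(x_i-v_i)^2\le x_i^2-z\le f_i^2-z\quad\text{and}\quad|f_iv_i|\ge z/2\qquad\text{for }i\in U.
\]
Thus $f_i^2\ge z$ on $U$, and $\by=\bx-\bv$ lies in $\YY_f$ and is supported in $U$. Moreover, $\bv=A(\mathbb I-A)^{-1}\by$. So each $i\in U$ satisfies $|f_i(B\by)_i|\ge z/4$ or $\rho_if_i^2\ge z/4$.

If $U_z$ is not a $z$-core, it follows that $|U_z|\le2|\{i:z\le4\rho_if_i^2\}|$. The sum of $z|U_z|$ over such $z$ is at most $16\sum_i\rho_if_i^2$. Replace these sets by the empty set.
\end{proof}

\noindent\textbf{An Exponential Moment Bound.} For $\alpha\in\R^\FF$ and an integer $m\ge0$, define the potential
\[
\Psi_m(\alpha)=\E\max_f\Big(\alpha_f+\sum_{i\le m}f(\br_i')^2\Big),
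\]
where the expectation is over fresh copies $\br_i'$ of $\br$. It is nondecreasing in $m$, and $\Psi_m(0)=\Lambda(m)$.

\begin{lemma}\label{lem:step}
Let $t>0$ and let $K\ge1$ be an integer. Let $\varphi=(\varphi_f)_{f\in\FF}$ be measurable functions such that, pointwise,
\begin{equation}\label{eq:cond}
0\le t\varphi_f\le f^2\qquad\text{and}\qquad t(e^{\varphi_f}-1)\le Kf^2 .
\end{equation}
Then $\E\exp\big(\Psi_m(\alpha+t\varphi(\br))/t\big)\le2\exp\big(\Psi_{m+K}(\alpha)/t\big)$ for all $\alpha$ and $m$.
\end{lemma}
\begin{proof}
Fix $\beta\in\R^\FF$ and a point $x$. Let $d_1$ and $d_2$ be the increases of $\max_f\beta_f$ on adding $t\varphi_f(x)$ and $f(x)^2$, respectively, to each $\beta_f$. We claim that
\begin{equation}\label{eq:point}
e^{d_1/t}\le1+Kd_2/t .
\end{equation}
This is clear if $d_1=0$. Otherwise, let $f$ maximize $\beta_f+t\varphi_f(x)$, and write $d_1=\theta t\varphi_f(x)$ with $\theta\in(0,1]$. Then $\max\beta-\beta_f=(1-\theta)t\varphi_f(x)\le(1-\theta)f(x)^2$, so $d_2\ge\theta f(x)^2$. By convexity,
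\[
e^{d_1/t}-1\le\theta(e^{\varphi_f(x)}-1)\le\theta Kf(x)^2/t\le Kd_2/t .
\]

Let $G_l=\exp(\Psi_l(\alpha)/t)$, and take $l\ge m$. Apply~\eqref{eq:point} with $\beta_f=\alpha_f+\sum_{i\le l}f(\br_i')^2$ and $x=\br$. Average over the $\br_i'$ using Jensen's inequality, and then over $\br$. Since $\Psi_m\le\Psi_l$, we obtain
\[
\E e^{\Psi_m(\alpha+t\varphi(\br))/t}\le G_l\Big(1+K\,\frac{\Psi_{l+1}(\alpha)-\Psi_l(\alpha)}t\Big)\le G_l+K(G_{l+1}-G_l).
\]
The average of the right side over $l=m,\dots,m+K-1$ is at most $2G_{m+K}$.
\end{proof}

The next lemma treats all scales at once. A separate bound at each scale would lose a factor equal to the number of scales.

\begin{lemma}\label{lem:multi}
Let $t_1\ge\dots\ge t_N>0$, and let $(t_a,K_a,\varphi^a)$ satisfy the hypotheses of Lemma~\ref{lem:step} for each $a$. Let $m_a\ge0$ be integers. For disjoint $P,W\subset[p]$, let $\omega_a(W|P)\ge0$ be deterministic numbers with $\sum_W\omega_a(W|P)\le1$. Put
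\[
Z=\max_f\max_{W_1,\dots,W_N}\sum_{a=1}^Nt_a\log\Big(\omega_a(W_a|W_1\cup\dots\cup W_{a-1})\prod_{i\in W_a}\frac{e^{\varphi^a_f(\br_i)}}2\Big),
\]
where the sets $W_a$ are disjoint and $|W_a|\le m_a$. Then $\E e^{Z/t_1}\le\exp\big(\Lambda(\sum_aK_am_a)/t_1\big)$.
\end{lemma}
\begin{proof}
Set $t_{N+1}=t_N$ and $Z_{N+1}(\alpha,P)=\max_f\alpha_f$. Define recursively
\[
Z_a(\alpha,P)=\max_{W\subset P^\co,\ |W|\le m_a}\Big[t_a\log\big(2^{-|W|}\omega_a(W|P)\big)+Z_{a+1}(\alpha^W,P\cup W)\Big],
\]
where $\alpha^W=\alpha+t_a\sum_{i\in W}\varphi^a(\br_i)$. Then $Z=Z_1(0,\emptyset)$. For fixed $\alpha$, the variable $Z_a(\alpha,P)$ depends only on the rows outside $P$. Let $l_a=\sum_{b\ge a}K_bm_b$. We show by downward induction that
\[
\E\exp(Z_a(\alpha,P)/t_a)\le\exp(\Psi_{l_a}(\alpha)/t_a).
\]
This is an equality for $a=N+1$. For the induction step, fix $W$ and condition on the rows in $W$. Since $t_{a+1}\le t_a$, Jensen's inequality and the induction hypothesis give the first inequality in
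\[
\E e^{Z_{a+1}(\alpha^W,P\cup W)/t_a}\le\E e^{\Psi_{l_{a+1}}(\alpha^W)/t_a}\le2^{|W|}e^{\Psi_{l_a}(\alpha)/t_a}.
\]
The second follows from $|W|$ applications of Lemma~\ref{lem:step}. Now bound the maximum in $e^{Z_a/t_a}$ by the sum over $W$, and use $\sum_W\omega_a(W|P)\le1$.
\end{proof}

\noindent\textbf{Weights for Cores.} The number of possible cores depends on $p$, so we cannot simply count them. We give them weights whose total does not depend on $p$. This uses two standard facts from multilinear algebra. The first is a form of volume sampling~\cite{DRVW,DKM}.

\begin{lemma}\label{lem:vol}
Let $(\bx_l)_{l\in J}$ be at most $j$ vectors in a Euclidean space, where $j\ge1$. There is $J_0\subset J$ such that $(\bx_l)_{l\in J_0}$ has Gram determinant at least $2^{-j-1}$, and its span is within distance $\sqrt{2j}$ of $\sum_{l\in J}\bx_l$.
\end{lemma}

\begin{lemma}\label{lem:sym}
For a subspace $V\subset\R^p$, let $\nu_V(S)=\sup\{\prod_{i\in S}v_i^2:\bv\in V,\ \|\bv\|\le1\}$. Then $\sum_{|S|=b}\nu_V(S)\le2^{\dim V+b}/b!$ for all $b\ge0$.
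\end{lemma}

From now on $\kappa=1/200$, and $L\ge L_0$ for a sufficiently large absolute constant $L_0$.

\begin{lemma}\label{lem:weights}
Let $z\ge L/h$, $q=hz$ and $\lambda=Lq^{-\kappa}/z$. For disjoint $P,W\subset[p]$ there are deterministic numbers $\Omega_z(W|P)\ge0$ with
\[
\Omega_z(\emptyset|P)=1,\qquad\sum_W\Omega_z(W|P)\le2^{|P|}e^{6\lambda},
\]
and with the following property. Suppose that $Q^2\le L^{1+\kappa}$. If $U$ is a nonempty $z$-core for $f$ with $z|U|\le10^4L$, and $|P|\le|U|/4$, then some $W\subset U\setminus P$ satisfies
\begin{equation}\label{eq:gain}
\Omega_z(W|P)\prod_{i\in W}\frac{q^{1-\kappa}f_i^2}{2z}\ge q^{|U|/100}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{The weights.} Let $V(J_0)=\spn\{B\be_l:l\in P\cup J_0\}$, and define
\begin{gather*}
\mu(J_0,S_0)=\sum_{I\supset S_0,\ |I|=|J_0|}\det(B_{I,J_0})^2,\\
\Omega_z(W|P)=\sum_{W=J_0\sqcup S_0\sqcup S_1}(\lambda/h)^{|J_0|}\,\mu(J_0,S_0)\,\lambda^{|S_1|}\,\nu_{V(J_0)}(S_1).
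\end{gather*}
The sum of the squared $a\times a$ minors of $B$ is the $a$th elementary symmetric function of the eigenvalues of $B^\top B$. It is at most $\|B\|_F^{2a}/a!\le h^a/a!$. Each $I$ of size $a$ has $2^a$ subsets. By Lemma~\ref{lem:sym},
\[
\sum_W\Omega_z(W|P)\le\sum_{a,b\ge0}\frac{(2\lambda)^a}{a!}\cdot\frac{\lambda^b\,2^{|P|+a+b}}{b!}=2^{|P|}e^{6\lambda}.
\]

\emph{Splitting the core.} Let $j=|U|$, and let $\by$ be the vector in the definition of the core. At least $j/4$ indices $i\in U\setminus P$ satisfy $|f_i(B\by)_i|\ge z/4$. Fix such an $i$, and let $J$ be a uniformly random subset of $U$. Since $B_{ii}=0$, the variables $(BP_J\by)_i$ and $(BP_{U\setminus J}\by)_i$ are independent of the event $i\notin J$. They have the same law, and their sum is $(B\by)_i$. So with probability at least $1/4$, we have both $i\notin J$ and $|f_i(BP_J\by)_i|\ge z/8$. Hence there are $J\subset U$ and $S\subset U\setminus(J\cup P)$ with
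\[
|S|\ge j/16,\qquad|f_i(BP_J\by)_i|\ge z/8\quad\text{for }i\in S.
\]

\emph{Choosing $J_0$.} Let $\Theta$ be the diagonal matrix with $\Theta_{ii}=2^{14}f_i^2/z^2$ for $i\in S$, and $\Theta_{ii}=2^{14}/z$ otherwise. All its diagonal entries are at least $2^{14}/z$, because $f_i^2\ge z$ on $U$. Apply Lemma~\ref{lem:vol} to the vectors $y_l\Theta^{1/2}B\be_l$, $l\in J\setminus P$, to obtain $J_0\subset J\setminus P$. The columns indexed by $J\cap P$ lie in $V(J_0)$. So there is $\bv\in V(J_0)$ with
\[
\|\Theta^{1/2}(BP_J\by-\bv)\|^2\le2j .
\]
This has two consequences. First, $\|BP_J\by-\bv\|^2\le2^{-13}jz\le2L$. Since $\|BP_J\by\|\le Q$ and $q\ge L$, we get $\|\bv\|^2\le8Lq^\kappa$. Second, at most $j/32$ indices $i\in S$ have $|f_i(BP_J\by-\bv)_i|\ge z/16$. Therefore
\[
S'=\{i\in S:|f_iv_i|\ge z/16\}\quad\text{satisfies}\quad|S'|\ge j/32 .
\]

\emph{Choosing $S_0$ and $S_1$.} Let $a=|J_0|$. By the Cauchy--Binet formula, the lower bound on the Gram determinant reads
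\[
\prod_{l\in J_0}\frac{2^{14}y_l^2}z\ \sum_{|I|=a}\det(B_{I,J_0})^2\prod_{i\in I\cap S}\frac{f_i^2}z\ \ge\ 2^{-j-1}.
\]
There are at most $2^j$ possible sets $I\cap S$. Since $|y_l|\le|f_l|$, some $S_0\subset S$ satisfies
\[
\mu(J_0,S_0)\prod_{i\in J_0\cup S_0}\frac{f_i^2}z\ge2^{-2j-1-14a}.
\]
Put $S_1=S'\setminus S_0$ and $b=|S_1|$. Testing $\nu_{V(J_0)}$ with $\bv/\|\bv\|$ gives
\[
\lambda^b\,\nu_{V(J_0)}(S_1)\prod_{i\in S_1}\frac{f_i^2}z\ge\Big(\frac{\lambda z}{2^{11}Lq^\kappa}\Big)^b=2^{-11b}q^{-2\kappa b}.
\]
Let $W=J_0\cup S_0\cup S_1$. We have $|W|\le j$, $|S_0|+b\ge j/32$ and $\lambda/h\ge q^{-1-\kappa}$. So the left side of~\eqref{eq:gain} is at least
\[
2^{-18j}q^{(1-\kappa)|W|-(1+\kappa)a-2\kappa b}\ge2^{-18j}q^{|S_0|+b-3\kappa j}\ge2^{-18j}q^{(1/32-3/200)j}.
\]
This is at least $q^{j/100}$, since $1/32-3/200>1/100$ and $q\ge L_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
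Fix $L\ge L_0$. Call the numbers $z\in\{L,L/2,L/4,\dots\}$ with $z\ge L/h$ \emph{levels}. The smallest level $z_0$ satisfies $z_0h<2L$. Write $q_z$ and $\lambda_z$ for the parameters of Lemma~\ref{lem:weights}, and note that $\sum_zq_z^{-\kappa}\le CL^{-\kappa}$.

\emph{An unlikely event.} Apply Lemma~\ref{lem:multi} to the levels in decreasing order, with
\begin{gather*}
t_z=\frac z{\log q_z},\qquad K_z=\lceil q_z^{1-\kappa}\rceil,\qquad m_z=\Big\lfloor\frac{10^4L}z\Big\rfloor,\\
\varphi^z_f=\log\Big(\frac{q_z^{1-\kappa}f^2}z\Big)\mathbf 1_{\{f^2\ge z\}},\qquad\omega_z(W|P)=2^{-|P|}e^{-6\lambda_z}\Omega_z(W|P).
\end{gather*}
The numbers $t_z$ increase with $z$. Condition~\eqref{eq:cond} holds because, where $f^2\ge z$, we have $t_z\varphi_f^z\le z(1+\log(f^2/z))\le f^2$ and $t_ze^{\varphi^z_f}\le K_zf^2$. Also $\sum_zK_zm_z\le2\cdot10^4Lh\sum_zq_z^{-\kappa}\le Lh$, so $\Lambda(\sum_zK_zm_z)\le2L$. By Markov's inequality,
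\begin{equation}\label{eq:tail}
\Pr[Z\ge4L]\le e^{-2L/t_L}\le L^{-2}.
\end{equation}

\emph{A large form implies this event.} Let
\[
\Gamma=\max\Big\{6\|DBD\|,\ \max_f\sum_i\rho_if_i^2,\ Q^{2/(1+\kappa)}\Big\}.
\]
Suppose that $\Gamma\le L$ and $\sup_\YY\by^\top A\by>5018L$. By~\eqref{eq:top}, there are no nonempty $z$-cores with $z>L$. So Lemma~\ref{lem:cores} gives a function $f$, and a $z$-core $U_z$ for $f$ at each level, with
\[
\sigma:=\sum_zz|U_z|\ge5000L .
\]
We may assume that $z|U_z|\le10^4L$ at every level. Indeed, if this fails for a core $U$, take the smallest level $z'$ with $z'|U|\ge5000L$. Since $z_0|U|<2L$, we have $z'>z_0$ and hence $z'|U|<10^4L$. Keep only $U$, as a $z'$-core.

Choose disjoint sets $W_z$ in decreasing order of $z$, and let $P(z)$ be the union of those chosen before level $z$. Call $z$ \emph{good} if $U_z\ne\emptyset$ and $|P(z)|\le|U_z|/4$. At a good level, take $W_z$ from Lemma~\ref{lem:weights}. At other levels, take $W_z=\emptyset$. Let $\sigma'$ be the sum of $z|U_z|$ over the good levels. Since the levels are dyadic,
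\[
\sum_zz|P(z)|\le\sum_zz|W_z|\le\sigma' .
\]
The other levels contribute at most $4\sum_zz|P(z)|$ to $\sigma$, so $\sigma\le5\sigma'$. By~\eqref{eq:gain} and the definition of $\omega_z$,
\[
Z\ge\frac{\sigma'}{100}-\sum_zt_z\big(|P(z)|\log2+6\lambda_z\big)\ge\frac{\sigma'}{100}-\frac{\sigma'}{\log L}-6L\sum_zq_z^{-\kappa}\ge\frac{\sigma'}{200}-L\ge4L .
\]

\emph{Conclusion.} By~\eqref{eq:tail}, for every $L\ge L_0$,
\[
\Pr\Big[\sup_{\by\in\YY}\by^\top A\by>5018L\Big]\le\Pr[\Gamma>L]+L^{-2}.
\]
Integration gives $\E\sup_\YY\by^\top A\by\le C(1+\E\Gamma)$. By Lemma~\ref{lem:env}, \eqref{eq:avg} and~\eqref{eq:self}, we have $\E\Gamma\le C+(1+H)^{1/(1+\kappa)}$. Taking the supremum over $A$ yields
\[
H\le C+C(1+H)^{1/(1+\kappa)} .
\]
Since $H$ is finite, it is bounded by an absolute constant.
\end{proof}

\appendix
\section{Missing Details from Section~\ref{sec:rip}}\label{app:rip}
We construct the examples in Remark~\ref{rem:sharp}. Fix an integer $m\ge8$, put $\epsilon=m^{-1/2}$, and let $s$ be large in terms of $m$. Take $k=1$ and $d=s^{10m}$, so that $\log(ed)\le\epsilon^2s$. Let $\theta$ be Bernoulli$(m/s)$, let $\zeta_j$ be Bernoulli$(s^{-2})$, and let $\xi_j$ be random signs, all independent. Define
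\[
r_j=\xi_j\big(a\theta+b(1-\theta)\zeta_j\big)\quad(j\in[d]),\qquad b^2=\epsilon s/m,
\]
where $a>0$ is chosen so that $\E r_j^2=1$. Then $\br$ is centered and isotropic, and $1-1/s\le a^2m/s\le1$.

We have $\|R_s\be_j\|^2=a^2N+b^2N_j$. Here $N$ is binomial with mean $m$ and does not depend on $j$, while $\Pr[N_j\ge t]\le s^{-t}$ for integers $t\ge0$. Thus $\E|N-m|\le\sqrt m$ and $\E\max_jN_j\le Cm$. It follows that $\delta_s\le C\epsilon$.

Let $X=[\,\mathbb I_s\ \ \mathbb I_s\,]$, which has stable rank $s$ and adds $2s$ rows in pairs. By Chebyshev's inequality, with probability at least $2/3$ the number $N'$ of rows with $\theta=1$ lies in $[m,3m]$ and no two of them are paired. Condition on such values of $\theta$. In a given column, the partners of all these rows have $\zeta=1$ and matching signs with probability at least $(2s^2)^{-3m}$. The columns are conditionally independent. So with probability tending to $1$, some column satisfies $\|XR\be_j\|^2\ge N'(a+b)^2$. Also with probability tending to $1$, we have $\|XR\be_1\|^2=N'a^2$. Comparing the two columns gives $2\Delta(X)\ge mab/s\ge\sqrt\epsilon/2$. Hence $\delta(X)\ge\sqrt\epsilon/8$ for large $s$.

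\section{Missing Details from Section~\ref{sec:hw}}\label{app:hw}
\begin{proof}[Proof of Lemma~\ref{lem:small}]
We may assume that $m>0$. Fix $b\ge m$, and let $\chi$ be the nearest-point map from $\R$ onto $[-b/h,b/h]$. Put $Z'_\gamma=\sup_\tau|\sum_i\chi(\zeta_i^\gamma(\tau))|$. If $Y\le b$, then in each sum fewer than $h$ terms exceed $b/h$ in absolute value, and these absolute values add up to at most $b$. So $Z_\gamma\le b+Z'_\gamma$ on this event.

The map $\chi$ is an odd contraction. The truncated processes are therefore centered, and $\E Z'_\gamma\le2m$ by the contraction principle. Theorem~\ref{thm:tal} applies with the bound $b/h$ and $V=3mb/h$. For a sufficiently large absolute constant $C'$, it gives
\[
\Pr[Z'_\gamma\ge2m+C'b]\le C\Big(1+\frac{C'b}{3m}\Big)^{-C'h/C}\le C\Big(\frac m{eb}\Big)^{3h}.
\]
A union bound over $\gamma$ yields
\[
\Pr\big[\max_\gamma Z_\gamma>(C'+3)b\big]\le\Pr[Y>b]+C(m/b)^3 .
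\]
Integrate against $ab^{a-1}\,db$ over $b\ge m$.
\end{proof}

\section{Missing Details from Section~\ref{sec:sparse}}\label{app:sparse}
\begin{proof}[Proof of Lemma~\ref{lem:env}]
Let $I(t)=\{i:D_{ii}^2>t\}$ and $\pi(t)=\Pr[D_{11}^2>t]$. For a fixed matrix $M$ with $p$ columns, $MD^2M^\top=\int_0^\infty MP_{I(t)}M^\top dt$. The norm of the integrand is at most $\|M\|^2$, and it is also at most the trace of the integrand. Hence
\[
\E\|MD\|^2\le\int_0^\infty\min\{\|M\|^2,\|M\|_F^2\pi(t)\}\,dt\le\Big(\|M\|^2+\frac{\|M\|_F^2}h\Big)\int_0^\infty\min\{1,h\pi(t)\}\,dt .
\]
Since $\min\{1,h\pi\}\le2(1-(1-\pi)^h)$, the last integral is at most $2\E\max_{i\le h}\max_ff_i^2\le2\Lambda(h)=2$. We also have $\E\|MD\|_F^2\le\|M\|_F^2$.

Now let $M=P_IBP_{I^\co}$. The matrix $(MD)^\top$ depends only on the rows outside $I$, and its nonzero columns are indexed by $I$. Apply the bound conditionally to $(MD)^\top$, and then to $M$. This gives $\E\|DMD\|^2\le2(4+1)$. Finally, $B=4\E_IP_IBP_{I^\co}$ for a uniformly random $I$.
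\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
Let $M$ have columns $\bx_l$, and let $\bx=M\mathbf 1$ be their sum. For $J_0\subset J$, let $G(J_0)$ be the Gram determinant, and let $d(J_0)=\dist(\bx,\spn\{\bx_l:l\in J_0\})$. Expansion into principal minors gives
\[
G:=\sum_{J_0}G(J_0)=\det(\mathbb I+MM^\top)\ge1 .
\]
The same identity, with $\bx$ added to the family, gives
\[
\sum_{J_0}G(J_0)\big(1+d(J_0)^2\big)=\det(\mathbb I+MM^\top+\bx\bx^\top)=G\big(1+\bx^\top(\mathbb I+MM^\top)^{-1}\bx\big)\le G(1+j).
\]
Here we used $M^\top(\mathbb I+MM^\top)^{-1}M\preceq\mathbb I$. By Markov's inequality, the sets with $d(J_0)^2\le2j$ have total weight at least $G/2\ge1/2$. There are at most $2^j$ of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
The case $b=0$ is trivial. Let $\Pi$ be the orthogonal projection of $(\R^p)^{\otimes b}$ onto the symmetric tensors in $V^{\otimes b}$. Its rank is $\binom{\dim V+b-1}b\le2^{\dim V+b}$. For $\bv\in V$ with $\|\bv\|\le1$,
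\[
v_{i_1}^2\cdots v_{i_b}^2=\langle\bv^{\otimes b},\be_{i_1}\otimes\dots\otimes\be_{i_b}\rangle^2\le\|\Pi(\be_{i_1}\otimes\dots\otimes\be_{i_b})\|^2 .
\]
The sum of the right side over all ordered tuples equals the rank of $\Pi$. Each set of size $b$ corresponds to $b!$ tuples.
\end{proof}

\end{document}
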